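# MULTIDIMENSIONAL SCALING WITH UNIQUENESSES: CONDITIONS FOR A SINGLE LOCAL MINIMUM

Claude

*Autonomous unpublished manuscript*

Unweighted metric least squares scaling is studied with one unique dimension for each object, and with $p$ common dimensions restricted to linear combinations of external variables. The dissimilarities are arbitrary, apart from a bound on their ratios. Suppose that the number of objects is large, that the number of variables is at most a small constant fraction of it, and that the variables consist of a part of rank at most $p$ plus normal errors independent of the dissimilarities. Then, with high probability, every local minimum is nearly global. If in addition the uniquenesses are kept above a positive floor, and the last dimension lowers the loss by a fixed amount, there is exactly one local minimum up to symmetry. The majorization algorithm then finds it from almost every start.

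## 1. Introduction

An investigator who has measured the objects of a multidimensional scaling (MDS) study on a number of external variables can require the configuration to be a linear function of them. De Leeuw and Heiser [9] showed how to fit such restrictions by majorization, in the hope that prior information would make interpretation less arbitrary.

Two difficulties remain. The first is that the algorithm only finds a stationary point, so a poor fit may be the fault of either the theory or the start. The second is that the loss function rewards scatter for its own sake, so a variable unrelated to the dissimilarities can get a large weight. In Section 7 the two occur together, in a non-global local minimum that consists almost entirely of noise.

The same paper considers models in which each object also has a dimension of its own, a *uniqueness*, and reports that they fit well. We show that uniquenesses do much more than improve the fit. If objects with the same dissimilarity profile are at different places, we can move them to their centroid and put their scatter into their uniquenesses. To first order, Jensen's inequality makes this an improvement. Scatter that the data do not support therefore cannot survive at a local minimum. What is left is in effect a problem in the relevant variables alone, and if there are no more of these than there are dimensions, that problem is convex in the scalar products.

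Our main result, Theorem 11, makes this precise for dissimilarities in a fixed interval $[1/\kappa,1]$. They need not be Euclidean, and the model need not fit. The external variables are the sum of any matrix of rank at most $p$ and normal errors, independent of the dissimilarities, with any covariance matrix. The number of objects $n$ must be large, and the number of variables can be a small constant fraction of $n$. With high probability all local minima in $p$ common dimensions are then nearly global. With a floor on the uniquenesses, and a gap between the minimum losses in $p-1$ and $p$ dimensions, the local minimum is unique up to symmetry, and the algorithm of [9] converges to it from almost every start.

The argument is deterministic up to its last step, and it also applies without external variables. For dissimilarities in $[1/\kappa,1]$, the number of local minima that can be told apart at a given resolution is bounded independently of $n$ (Theorem 9).

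## 2. Related work

We first fix the model. The data are a symmetric matrix $\Delta=\{\delta_{ij}\}$ of order $n$, with zero diagonal and
$$1/\kappa\le\delta_{ij}\le1\qquad(i\ne j).$$
This bound is assumed throughout. A subspace $L$ of centered $n$-vectors is given, and $L^p$ is the set of $n\times p$ matrices with columns in $L$. If $L$ is spanned by centered external variables $Y$, this is the restriction $X=YC$. If $L$ contains all centered vectors there is no restriction.

For $X\in L^p$, with rows $x_i$, and for $c\in R^n$, put
$$t_{ij}=|x_i-x_j|^2+c_i^2+c_j^2+\gamma^2,\qquad d_{ij}=\sqrt{t_{ij}}.$$
The *floor* $\gamma\in[0,1]$ is fixed. For $i\neq j$ the $d_{ij}$ are the Euclidean distances in the configuration $[\,X\mid \operatorname{diag}(c)\mid \gamma I/\sqrt2\,]$. We use the same formulas to define $t_{ii}$ and $d_{ii}$, but these do not enter the loss. Writing $\operatorname{Ave}f=n^{-2}\sum_{i\ne j}f_{ij}$, the loss is the stress
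$$\sigma(X,c)=\operatorname{Ave}(\delta-d)^2 .$$
It tends to infinity with $(X,c)$, so its minimum $\sigma_p$ over $L^p\times R^n$ is attained. Solutions are *equivalent* if they differ by an orthogonal transformation of the common dimensions and by signs of the $c_i$. *Ordinary* scaling has $c=0$ and $\gamma=0$.

Uniquenesses in MDS were discussed by Bentler and Weeks [2] and in [9], and later, under the name specificities, by Winsberg and Carroll [20]. Linear restrictions were also studied by Bloxom [3]. These papers are concerned with fitting the models. A floor is familiar from factor analysis, where it keeps unique variances away from zero.

Stress has non-global local minima [17]. The classical exception is full-dimensional scaling, in which $p\ge\dim L$; see De Leeuw [8], and Journée et al. [11] for the general principle. For the loss defined on squared distances, with exact Euclidean data, Criscitiello [5] showed that roughly doubling the dimension removes non-global local minima, and Yan and Zhao [21] that one extra dimension is enough.

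For the unsquared loss with independent random measurement vectors, Maunu et al. [14] prove local convergence for exact data. McRae [15] obtains global guarantees by using more dimensions than the true configuration has. We do not assume that a true configuration exists, and we keep $p$ fixed while $\dim L$ grows in proportion to $n$. We know of no earlier theorem that excludes non-global local minima of stress in this situation.

The tendency of ordinary scaling to produce scatter without information was analyzed by Buja et al. [4] and by Damrich and Kobak [6]. Murray and Pickarski [16] show numerically that local minima can separate nearly identical objects, and prove for certain population losses that global minima do not randomize. Our Theorem 4 is a quantitative statement of that kind about all local minima. The removal of irrelevant variables by Jensen's inequality follows an idea of Li and Duan [13] for regression with a convex loss. Here the uniquenesses are what make it available for a non-convex one.

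## 3. Stable points

For matrices with $n$ rows we use $\langle Y,Z\rangle=n^{-1}\operatorname{tr}Y'Z$, the corresponding norm $\|Y\|$, and $\|Y\|_1=n^{-1}\sum_i|y_i|$. For a set $J$ of objects, $\|Y\|_J^2=n^{-1}\sum_{i\in J}|y_i|^2$. The spectral and Frobenius norms $\|\cdot\|_{op}$ and $\|\cdot\|_F$ are not normalized. The vector of ones is $e$.

Suppose $d_{ij}>0$ for all $i\ne j$. Put $\omega_{ij}=1-\delta_{ij}/d_{ij}$ and $a_{ij}=\delta_{ij}/(nd_{ij})$, with $\omega_{ii}=a_{ii}=0$, and define
$$\lambda_i=n^{-1}\sum_j\omega_{ij},\qquad (Sy)_i=n^{-1}\sum_j\omega_{ij}(y_i-y_j).$$
The matrix $S$ is symmetric, and $\operatorname{Ave}\omega_{ij}(y_i-y_j)^2=2\langle Sy,y\rangle$. With $\Lambda=\operatorname{diag}(\lambda_i)$ and $A=\{a_{ij}\}$ we have, for centered $y$,
$$Sy=\Lambda y+Ay+y/n.\tag{1}$$
The Guttman transform $\bar X$ has rows $\bar x_i=\sum_ja_{ij}(x_i-x_j)$. It is centered, its rows satisfy $|\bar x_i|\le1$, and $SX=X-\bar X$.

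We call $(X,c)$ *stable* if all off-diagonal $d_{ij}$ are positive, and $\sigma$, as a function on $L^p\times R^n$, has zero gradient and positive semidefinite Hessian there.

**Theorem 1.** *Every local minimum is stable. At a stable point the following hold.*

(i) *$X$ is the orthogonal projection of $\bar X$ on $L^p$. Thus $SX$ is orthogonal to $L^p$, $\|X\|\le1$, and $\|SX\|\le1$.*

(ii) *$\lambda_i\ge0$, $\lambda_ic_i=0$ and $|c_i|\le1$. The row sums of $A$ are at most one, and $\|A\|_{op}\le1$.*

(iii) *For all $y\in L$ and all unit vectors $v$ in $R^p$,*
$$2\langle Sy,y\rangle\ge-\operatorname{Ave}\,\delta_{ij}d_{ij}^{-3}\,(v'(x_i-x_j))^2(y_i-y_j)^2 .$$

**Proof.** If $d_{ij}=0$ with $i\ne j$, then $c_i=0$. Changing $c_i$ to a small $s>0$ increases $\operatorname{Ave}d^2$ by $O(s^2)$, and $\operatorname{Ave}\delta d$ by at least a positive multiple of $s$. This is impossible at a local minimum (compare [7]). So $\sigma$ is smooth there, and the point is stable.

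The derivative of $\sigma$ in the direction $Y\in L^p$ is $4\langle SX,Y\rangle$, which gives (i). The derivative with respect to $c_i$ is $4\lambda_ic_i/n$, and if $c_i=0$ the second derivative is $4\lambda_i/n$. Hence $\lambda_ic_i=0$ and $\lambda_i\ge0$. If $|c_i|>1$, then $\omega_{ij}>0$ for all $j\ne i$, which contradicts $\lambda_i=0$. The row sums of the symmetric non-negative matrix $A$ are $1-1/n-\lambda_i$, which completes (ii). Finally, (iii) says that the second derivative in the direction $yv'$ is non-negative. ∎

We shall twice use the identity, valid for $d>0$ and any $d^*$,
$$(\delta-d^*)^2-(\delta-d)^2=(1-\delta/d)(d^{*2}-d^2)+\delta(d^*-d)^2/d.\tag{2}$$

**Theorem 2.** *Let $(X,c)$ be stable, and let $(X^*,c^*)\in L^p\times R^n$ have distances $d^*_{ij}$. Put $\Phi=\operatorname{Ave}\delta(d^*-d)^2/d$. For any $p\times p$ matrix $H$, with $W=X^*-XH$,*
$$\sigma(X^*,c^*)-\sigma(X,c)\ge2\langle SW,W\rangle+\Phi .$$

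**Proof.** By (2) the left side equals
$$2\langle SX^*,X^*\rangle-2\langle SX,X\rangle+\frac2n\sum_i\lambda_i(c_i^{*2}-c_i^2)+\Phi .$$
By Theorem 1 the first term is $2\langle SW,W\rangle$, the second is zero, and the third is non-negative. ∎

We also need a standard fact about kernels. Regard $t=|x-\hat x|^2+c^2+\hat c^2+\gamma^2$ as a function of two points $(x,c)$ and $(\hat x,\hat c)$. For $u\ge0$ the kernel $\exp(-ut)$ is a Gaussian kernel multiplied by the same positive function of each argument, so it is positive semidefinite. Up to positive constants,
$$t^{-1/2}=\int_0^\infty \exp(-ut)\,u^{-1/2}du,\qquad t^{1/2}=\int_0^\infty(1-\exp(-ut))\,u^{-3/2}du .$$
Thus $t^{-1/2}$ is a positive semidefinite kernel if $\gamma>0$. For all $\gamma$ the matrix $D=\{d_{ij}\}$, diagonal included, is negative semidefinite on centered vectors.

## 4. Reducible problems

For a partition of the objects into classes, let $P$ be the matrix that replaces each element of a vector by its class mean. Let $M$ be a subspace of $L$, with orthogonal projector $\Pi$, and let $0<\varepsilon<1$. We call the problem *$\varepsilon$-reducible to $M$* if $n\ge1/\varepsilon$ and there is a partition for which
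$$\|\Delta-P\Delta\|_{op}\le\varepsilon n,\tag{3}$$
$$\|Py-\Pi y\|\le\varepsilon\|y\|\quad\text{for all }y\in L.\tag{4}$$
By (3) the classes account for the systematic part of the data. By (4) the variables in $M$ are nearly constant within classes, while those orthogonal to $M$ have class means near zero. Neither $M$ nor the partition has to be known. Sections 6 and 7 show when they exist.

In this section the problem is $\varepsilon$-reducible to $M$, and $(X,c)$ is any stable point. The letter $C$ stands for constants that depend only on $\kappa$ and $p$, unless stated otherwise. Let $\tilde t_{ij}$ be the mean of $t_{kj}$ over the objects $k$ in the class of $i$, and let $\tilde d_{ij}=\tilde t_{ij}^{1/2}$. The next theorem is the place where the uniquenesses do their work.

**Theorem 3.** $\operatorname{Ave}\delta(\tilde d-d)^2/d\le13\varepsilon$.

**Proof.** Let $\tilde x_i$ be row $i$ of $PX$, and let $\tilde c_i^2$ be the mean of $c_k^2+|x_k-\tilde x_i|^2$ over the class of $i$. Then
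$$\tilde t_{ij}=|\tilde x_i-x_j|^2+\tilde c_i^2+c_j^2+\gamma^2,\tag{5}$$
and so
$$\tilde t_{ij}-t_{ij}=2(\tilde x_i-x_i)'(x_i-x_j)+|\tilde x_i-x_i|^2+\tilde c_i^2-c_i^2 .$$
Because $\lambda_i\ge0$ and $\lambda_ic_i=0$, Theorem 1(i) and (4) give
$$\operatorname{Ave}\omega(\tilde t-t)\ge2\langle PX-X,SX\rangle=2\langle PX-\Pi X,SX\rangle\ge-2\varepsilon .$$
By (2), therefore,
$$\operatorname{Ave}\delta(\tilde d-d)^2/d\le2\varepsilon+\operatorname{Ave}(\tilde t-t)+2\operatorname{Ave}\delta(d-\tilde d).$$
The sum of $\tilde t_{ij}-t_{ij}$ over all $i,j$ is zero, and $t_{ii}-\tilde t_{ii}\le2c_i^2\le2$. Thus $\operatorname{Ave}(\tilde t-t)\le2/n\le2\varepsilon$.

By concavity of the square root, $\tilde d_{ij}\ge(PD)_{ij}$. Hence
$$\operatorname{Ave}\delta(d-\tilde d)\le n^{-2}\operatorname{tr}\Delta(I-P)D.$$
The matrix $D$ has at most one positive eigenvalue, and its trace is non-negative. The sum of its absolute eigenvalues is therefore at most $2\|D\|_F$. Moreover $\|D\|_F^2=n^2(2\|X\|^2+2\|c\|^2+\gamma^2)\le5n^2$. By (3) we find $\operatorname{Ave}\delta(d-\tilde d)\le2\sqrt5\,\varepsilon$, and $4+4\sqrt5<13$. ∎

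It follows that the variables orthogonal to $M$ nearly disappear from the solution, whatever the dimension of $M$.

**Theorem 4.** *Put $\xi=X-\Pi X$. Then*
$$\|\xi\|^2\le\|\xi\|_1\le C\varepsilon^{1/7},\qquad \sigma(\Pi X,c)\le\sigma(X,c)+C\varepsilon^{1/7}.$$

**Proof.** Choose $i$ uniformly among all objects, and $k$ uniformly in the class of $i$. Let $(j,l)$ be an independent copy of $(i,k)$. With $\zeta=x_i-x_k$ and $\hat\zeta=x_j-x_l$,
$$-2\zeta'\hat\zeta=(t_{ij}-t_{kj})-(t_{il}-t_{kl}).$$
Take $R\ge1$. Let $\chi$ be the indicator of $\max(|x_i|,|x_k|)\le R$, and let $\hat\chi$ be the same for $j,l$. If $\chi\hat\chi=1$, the four distances involved are at most $3R$. Since $\tilde d_{ij}=\tilde d_{kj}$, we then have
$$(t_{ij}-t_{kj})^2\le CR^3\left\{\frac{(d_{ij}-\tilde d_{ij})^2}{d_{ij}}+\frac{(d_{kj}-\tilde d_{kj})^2}{d_{kj}}\right\},$$
and likewise for $l$, provided $\{i,k\}$ and $\{j,l\}$ are disjoint. Given $(j,l)$, they fail to be disjoint with probability at most $4/n$. As $E|\hat\zeta|^2=2\|X-PX\|^2\le2$, this event contributes at most $32R^2/n$ to $E\chi\hat\chi(\zeta'\hat\zeta)^2$. Theorem 3 and $\delta_{ij}\ge1/\kappa$ now give
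$$p^{-1}(E\chi|\zeta|^2)^2\le\|E\chi\zeta\zeta'\|_F^2=E\chi\hat\chi(\zeta'\hat\zeta)^2\le CR^3\varepsilon .$$
The probability that $\chi=0$ is at most $2/R^2$. By Jensen's inequality and Cauchy–Schwarz,
$$\|X-PX\|_1\le E|\zeta|\le CR^{3/4}\varepsilon^{1/4}+2/R .$$
Taking $R=\varepsilon^{-1/7}$ and using (4), we obtain the bound on $\|\xi\|_1$.

Because $\xi\in L^p$, we have $\|\xi\|^2=\langle\xi,X\rangle=\langle\xi,\bar X\rangle\le\|\xi\|_1$. Finally, replacing $X$ by $\Pi X$ does not increase $\operatorname{Ave}d^2$, and changes $d_{ij}$ by at most $|\xi_i|+|\xi_j|$. This proves the last inequality. ∎

If $\dim M\le p$, the problem within $M$ is full-dimensional. We can then follow the usual argument for that case, provided we control the error terms. No floor is needed for this.

**Theorem 5.** *If $\dim M\le p$, every stable point has $\sigma(X,c)\le\sigma_p+C\varepsilon^{1/35}$.*

**Proof.** Take a global minimizer and project its common part on $M$. By Theorems 1 and 4 this gives $(X^*,c^*)$ with columns of $X^*$ in $M$, $\|X^*\|\le1$, $|c_i^*|\le1$, and $\sigma(X^*,c^*)\le\sigma_p+C\varepsilon^{1/7}$. Put $\tau=\varepsilon^{2/35}$.

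Suppose first that $\|\Pi Xv\|\ge\tau$ for all unit vectors $v$. Then the columns of $\Pi X$ span $M$, and $X^*=\Pi XH$ with $\|H\|_F\le1/\tau$. In Theorem 2 we have $W=-\xi H$. By (1), Theorem 1(ii) and Theorem 4,
$$\sigma(X^*,c^*)-\sigma(X,c)\ge-2\|W\|^2\ge-C\varepsilon^{1/7}/\tau^2=-C\varepsilon^{1/35}.$$

Otherwise there is a unit vector $v$ for which $y=Xv$ has $\|y\|_1\le\tau+\|\xi\|_1\le C\tau$. Put $u_{ij}=(y_i-y_j)^2/d_{ij}^2$, so that $0\le u_{ij}\le1$. Use Theorem 2 with $H=0$, and apply Theorem 1(iii) to each column of $X^*$. Since $|x_i^*-x_j^*|\le d^*_{ij}$,
$$\sigma(X^*,c^*)-\sigma(X,c)\ge\operatorname{Ave}\frac{\delta}{d}\left\{(d^*-d)^2-ud^{*2}\right\}\ge-2\operatorname{Ave}\delta ud^* .$$
The last step uses $(d^*-d)^2\ge u(d^*-d)^2$. From $u\le u^{1/4}$ and Cauchy–Schwarz,
$$(\operatorname{Ave}\delta ud^*)^2\le\operatorname{Ave}(\delta d^{*2}/d)\cdot\operatorname{Ave}\delta_{ij}|y_i-y_j| .$$
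The second factor is at most $2\|y\|_1$. The first is at most
$$n^{-1}\sum_{i,j}a_{ij}(2|x_i^*|^2+2|x_j^*|^2+3)\le7,$$
because the row sums of $A$ are at most one. So the difference in loss is at least $-C\sqrt\tau=-C\varepsilon^{1/35}$ in this case too. ∎

Theorem 5 still allows many local minima with nearly the same loss. A floor excludes them, if the last dimension is really needed.

**Theorem 6.** *For each $\theta\in(0,1)$ there is an $\varepsilon_0>0$, depending only on $\kappa,p,\theta$, with the following property. Suppose the problem is $\varepsilon$-reducible to $M$, with $\varepsilon\le\varepsilon_0$ and $\dim M\le p$. Suppose also that*
$$\gamma\ge1/\kappa,\qquad\sigma_{p-1}-\sigma_p\ge\theta .$$
*Then all stable points are equivalent, and they are global minimizers.*

**Proof.** In this proof $C$ may also depend on $\theta$, and $\varepsilon$ is taken sufficiently small. Let $(X,c)$ be stable and let $(X^*,c^*)$ be a global minimizer. Let $W=X^*-XH$ be the residual of the least squares regression of $X^*$ on $X$. With $\Phi$ as in Theorem 2, put
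$$Q=\Phi+\langle\Lambda W,W\rangle .$$
Both terms are non-negative. We shall prove
$$Q\le C\varepsilon^{1/7}\|W\|^2\qquad\text{and}\qquad\|W\|^2\le CQ.\tag{6}$$

*Step 1: all $p$ dimensions are used.* For $t\ge\kappa^{-2}$ the derivative of $(\delta-\sqrt t)^2$ is at most $\kappa$ in absolute value. Deleting from $\Pi X$ the dimension along a unit vector $v$ therefore raises the loss by at most $2\kappa\|\Pi Xv\|^2$. By Theorems 4 and 5,
$$\sigma_{p-1}\le\sigma_p+C\varepsilon^{1/35}+2\kappa\|\Pi Xv\|^2.$$
With $\mu=(\theta/4\kappa)^{1/2}$ it follows that
$$\|Xh\|\ge\|\Pi Xh\|\ge\mu|h|\quad\text{for all }h\in R^p.\tag{7}$$
In particular the columns of $\Pi X$ span $M$.

*Step 2: the first inequality in (6).* Let $\tilde A$ have elements $\delta_{ij}/(n\tilde d_{ij})$. Both $d_{ij}$ and $\tilde d_{ij}$ are at least $1/\kappa$, so Theorem 3 gives $\|A-\tilde A\|_F^2\le13\kappa^3\varepsilon$.

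Because $\tilde d_{ij}$ depends on $i$ only through its class, $(I-P)\tilde A$ is the elementwise product of $n^{-1}(I-P)\Delta$ and $\{1/\tilde d_{ij}\}$. By (5) and the kernel property of $t^{-1/2}$, we can write $1/\tilde d_{ij}$ as an inner product of Hilbert space vectors $\phi_i$ and $\psi_j$, with squared lengths at most $\kappa$. Elementwise multiplication by such a matrix multiplies the spectral norm by at most $\kappa$, as one sees by applying the original matrix to the vectors $y_j\psi_j$. Thus $\|(I-P)\tilde A\|_{op}\le\kappa\varepsilon$, and
$$\|(I-P)A\|_{op}\le C\sqrt\varepsilon .$$

Let $w$ be a column of $W$. By (7), $\Pi w=\Pi Xh$ with $|h|\le\|\Pi w\|/\mu$. Since $w$ is orthogonal to $Xh$, we have $\|\Pi w\|^2=-\langle w,\xi h\rangle$, and so $\|\Pi w\|\le\|\xi\|\|w\|/\mu$. By (4) and Theorem 4, $\|PW\|^2\le C\varepsilon^{1/7}\|W\|^2$. From $A=PAP+(I-P)A+PA(I-P)$ we get
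$$\langle AW,W\rangle\ge-C\varepsilon^{1/7}\|W\|^2.$$
Theorem 2 and (1) now give
$$0\ge\sigma(X^*,c^*)-\sigma(X,c)\ge\Phi+2\langle\Lambda W,W\rangle-C\varepsilon^{1/7}\|W\|^2,$$
which proves the first inequality.

*Step 3: outlying points.* Put $R=8\kappa/\mu$, and define
$$K=\{i:|x_i|\le R\},\qquad J=\{i\in K:|x_i^*|\le4R\}.$$
At most a fraction $4/R^2$ of the objects have $|x_j|>R/2$. For $i\notin K$, therefore, $\sum_ja_{ij}\le4\kappa/R^2+2/R\le5/16$. Since $1/n\le\varepsilon$ is small, $\lambda_i\ge1/2$ for these $i$. Thus
$$\|W\|_{K^c}^2\le2Q.\tag{8}$$

Next take any vector $f=be+Xh$, and put $g=be+\bar Xh$. Theorem 1(i) gives $\langle f,g\rangle=\|f\|^2$. By (7), $|g_i|\le|b|+|h|\le2\|f\|/\mu$. Hence $\|f\|\le2\|f\|_1/\mu$. At most a fraction $2/R^2$ of the objects are outside $J$, so $\|f\|_1\le\|f\|_J+\sqrt2\|f\|/R$. By the choice of $R$,
$$\|f\|\le(4/\mu)\|f\|_J\quad\text{for all }f=be+Xh.\tag{9}$$

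*Step 4: matching the two configurations.* Let $U$ and $U^*$ consist of the rows of $X$ and $X^*$ in $J$, centered over $J$. Their rows are bounded by $C$. By (7) and (9), $\|Uh\|_J\ge\mu^2|h|/4$. For $i,j\in J$, including $i=j$,
$$t_{ij}^*-t_{ij}=r_i+r_j-2(U^*U^{*\prime}-UU')_{ij},\tag{10}$$
where $r_i=|u_i^*|^2-|u_i|^2+c_i^{*2}-c_i^2$. Define $\beta\ge0$ by $\beta^2=n^{-2}\sum_{i,j\in J}(t_{ij}^*-t_{ij})^2$. The additive part and the doubly centered part of (10) are orthogonal, and $J$ contains at least half of the objects. Hence
$$\|r\|_J\le\beta,\qquad\|U^*U^{*\prime}-UU'\|_F\le n\beta/2 .$$

We use Lemma 5.4 of Tu et al. [18]. It states that if $U$ has full column rank, with smallest singular value $s$, then for any $U^*$ of the same size there is an orthogonal $O$ with
$$\|U^*-UO\|_F^2\le\frac{\|U^*U^{*\prime}-UU'\|_F^2}{2(\sqrt2-1)s^2}.$$
Here it gives $\|U^*-UO\|_J\le C\beta$.

The diagonal elements of (10) are $2r_i-2(|u_i^*|^2-|u_i|^2)$. Since the rows are bounded, their squares sum to at most $Cn\beta^2$. The diagonal thus contributes at most $C\beta^2/n\le\beta^2/2$ to $\beta^2$. For $i\ne j$ in $J$ all distances are bounded, so
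$$(t_{ij}^*-t_{ij})^2\le C\delta_{ij}(d_{ij}^*-d_{ij})^2/d_{ij}.$$
It follows that $\beta^2\le C\Phi$.

Put $V=X^*-XO-eb'$, where the vector $b$ is chosen to center $V$ over $J$. Then $|b|\le5R$ and $\|V\|_J^2\le C\Phi$.

If $i\in K\setminus J$, then $|x_i^*|>4R$, and row $i$ of $V$ has length at most $3|x_i^*|$. At least half of the objects $j$ have both $|x_j|\le R$ and $|x_j^*|\le R$. For these, $d_{ij}\le2.1R$ and $d^*_{ij}\ge3|x_i^*|/4$, so $d_{ij}^*-d_{ij}\ge|x_i^*|/5$. Object $i$ therefore contributes at least $|x_i^*|^2/(Cn)$ to $\Phi$. We conclude that
$$\|V\|_K^2\le C\Phi.\tag{11}$$

*Step 5: the second inequality in (6).* The columns of $V-W$ lie in the span of $e$ and the columns of $X$. They are orthogonal to those of $W$, and (9) gives $\|V-W\|\le C(\|V\|_K+\|W\|)$. Consequently
$$\|V\|\le C(\|V\|_K+\|W\|),\tag{12}$$
and
$$\|W\|^2=\langle W,V\rangle\le\|W\|\|V\|_K+\|W\|_{K^c}\|V\|\le C\|W\|\left(\|V\|_K+\|W\|_{K^c}\right).$$
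With (8) and (11) this proves $\|W\|^2\le CQ$.

For small $\varepsilon$ the inequalities (6) force $Q=0$ and $W=0$. By (11) and (12), $V=0$. Since $X$ and $X^*$ are centered, $X^*=XO$. From $\Phi=0$ all off-diagonal distances agree, so $c_i^2+c_j^2=c_i^{*2}+c_j^{*2}$ for $i\ne j$. As $n\ge3$, this gives $c_i^2=c_i^{*2}$ for all $i$. ∎

## 5. The algorithm

The algorithm of [9], now called SMACOF, projects the Guttman transform of the whole configuration on the set of admissible configurations. For our restrictions the update $X^+$ is the projection of $\bar X$ on $L^p$, and
$$c_i^+=\frac{c_i}{n-1}\sum_{j\ne i}\frac{\delta_{ij}}{d_{ij}} .$$
With a positive floor its convergence follows from known results.

**Theorem 7.** *If $\gamma>0$, the iterates converge from every start in $L^p\times R^n$. For almost every start the limit is stable.*

**Proof.** Write $u=(X,c)$, with the Euclidean norm given by $|u|^2=2\|X\|^2+2(1-1/n)\|c\|^2$. Up to a constant $\sigma(u)=|u|^2-2\rho(u)$, where $\rho=\operatorname{Ave}\delta d$. In this metric the update is $u^+=\nabla\rho(u)=u-\frac12\nabla\sigma(u)$.

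Each $d_{ij}$ has the form $(|\ell_{ij}u|^2+\gamma^2)^{1/2}$, with $\ell_{ij}$ linear and $\operatorname{Ave}|\ell_{ij}u|^2=|u|^2$. Its second derivative in a direction $h$ is at least $\gamma^2|\ell_{ij}h|^2/d_{ij}^3$. Thus $\rho$ is analytic, with positive definite Hessian. By convexity of $\rho$,
$$\sigma(u)-\sigma(u^+)\ge|u^+-u|^2=\tfrac12|\nabla\sigma(u)|\,|u^+-u| ,$$
and the iterates are bounded. Absil et al. [1, Theorem 3.2] prove convergence of any bounded sequence along which an analytic function decreases by at least a fixed multiple of the gradient norm times the step length, and decreases strictly whenever the point moves. So the iterates converge, and the limit is stationary.

If the limit is not stable, the Jacobian of the update has an eigenvalue larger than one there. Lee et al. [12, Theorem 2] prove that, for a continuously differentiable map with everywhere nonsingular Jacobian, the starts converging to such fixed points form a null set. Our Jacobian is the Hessian of $\rho$, which is nonsingular. ∎

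## 6. Unrestricted scaling

Condition (3) can always be met with a bounded number of classes. This is a version of the weak regularity lemma of Frieze and Kannan [10], and we include the short proof.

**Theorem 8.** *For $0<\varepsilon<1$ there is a partition with at most $(5/\varepsilon)^{2/\varepsilon^2}$ classes that satisfies (3). Every refinement of it also satisfies (3).*

**Proof.** Start with one class. If (3) fails, there is a $y$ with $\|y\|=1$ for which $f=\Delta y/n$ has $\|f-Pf\|>\varepsilon$. All $f_i$ are in $[-1,1]$. Cut this range into at most $5/\varepsilon$ intervals of length at most $\varepsilon/2$, and split the classes accordingly. The new averaging matrix $P^+$ has $\|f-P^+f\|\le\varepsilon/2$. Hence
$$n^{-2}\left(\|P^+\Delta\|_F^2-\|P\Delta\|_F^2\right)\ge\|P^+f-Pf\|^2\ge3\varepsilon^2/4 .$$
As $\|\Delta\|_F\le n$, this can happen at most $4/(3\varepsilon^2)$ times. For any refinement $I-P^+=(I-P^+)(I-P)$, which proves the second statement. ∎

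Now let $L$ contain all centered vectors. If $M$ consists of the centered vectors that are constant on classes, then $P=\Pi$ on $L$, and (4) is automatic.

**Theorem 9.** *For each $\theta>0$ there is an $N$, depending only on $\kappa,p,\theta$, with the following property. For every $n$, every $\Delta$ with off-diagonal elements in $[1/\kappa,1]$, and every $\gamma\in[0,1]$, there are $N$ configurations such that the common part $X$ of each local minimum of the unrestricted model with uniquenesses is within $\theta$ of one of them, in the norm $\|\cdot\|$.*

**Proof.** Choose $\varepsilon$ so small that Theorem 4 gives $\|X-PX\|\le\theta/2$. If $n\ge1/\varepsilon$ use the partition of Theorem 8, and otherwise use singletons. In both cases the number $m$ of classes is bounded in terms of $\varepsilon$. Since $X=\bar X$, the rows of $PX$ are in the unit ball. The configurations that are constant on classes and have rows in the unit ball are covered by $(1+4/\theta)^{mp}$ balls of radius $\theta/2$. ∎

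Ordinary scaling has no such bound. With equal dissimilarities and $p=1$, every permutation of a suitable equally spaced configuration is a minimizer.

Theorem 6 applies without restrictions when the data consist of $p+1$ clusters. More precisely, let $\Delta$ be constant on the blocks of a partition into $p+1$ classes, apart from a perturbation of spectral norm at most $\varepsilon n$, with $n\ge1/\varepsilon$. Then the problem is $\varepsilon$-reducible to a space of dimension $p$.

For an example take two clusters of size $n/2$, with dissimilarity $1/2$ within clusters and $1$ between them, and let $p=1$. In ordinary scaling $\bar x$ depends only on the order of the points. If $\bar x$ is strictly increasing in that order, it is a local minimum, with loss $\operatorname{Ave}\delta^2-2\|\bar x\|^2$. Take any order made of consecutive pairs with one object from each cluster. Then
$$n\bar x_i=\tfrac34(2i-n-1)+\tfrac14(-1)^i,$$
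which is strictly increasing. This gives $2^{n/2}((n/2)!)^2$ local minima, with loss tending to $1/4$. The order that separates the clusters has loss tending to $1/12$.

Now add uniquenesses, with $\gamma=1/2$. Placing the clusters at $\pm\sqrt3/4$ gives $\sigma_1=0$. Without common dimensions the loss is convex in the $c_i^2$, so by symmetry they can be taken equal, and $\sigma_0$ tends to $1/16$. By Theorem 6, for large $n$ every local minimum fits perfectly.

## 7. Linear restrictions

We first show that a problem is reducible when a small number of arbitrary variables is mixed with a large number of irrelevant ones. The matrix $\Delta$ is regarded as fixed. Equivalently, it is independent of the random variables introduced below.

**Theorem 10.** *Let $M$ be a fixed space of centered vectors, with $\dim M\le p$. Let $G$ be an $n\times s$ matrix with independent rows, each with mean zero, identity covariance matrix, and sub-Gaussian norm at most $\nu$. Let $L$ be spanned by $M$ and the centered columns of $G$. For each $\varepsilon\in(0,1)$ there are $\alpha>0$ and $n_0$, depending only on $\varepsilon,p,\nu$, such that for $n\ge n_0$ and $s\le\alpha n$ the problem is $\varepsilon$-reducible to $M$ with probability at least $1-4\exp(-\alpha n)$.*

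**Proof.** Put $\eta=\varepsilon/5$ and $T=6\sqrt p/\eta$. Start with the partition of Theorem 8, and take a basis of $M$ that is orthonormal for $\langle\cdot,\cdot\rangle$. At most $\eta^2n/36$ objects have a value outside $[-T,T]$ on some basis vector. Make these objects singletons. Split the others by cutting $[-T,T]$, for each basis vector, into intervals of length at most $\eta/\sqrt p$. For large $n$ the resulting partition has $m\le\eta^2n/16$ classes. It does not depend on $G$, it satisfies (3), and
$$\|z-Pz\|\le\eta\|z\|\quad\text{for all }z\in M.$$

We use [19, Theorem 4.6.1]. It states that an $m\times s$ matrix $B$ with independent, mean zero, isotropic sub-Gaussian rows satisfies
$$\big|\,|Bh|-\sqrt m\,\big|\le C(\sqrt s+u)\quad\text{for all unit vectors }h,$$
with probability at least $1-2\exp(-u^2)$. Here $C$ depends only on the sub-Gaussian norms. Apply this with $u=\sqrt{\alpha n}$ to $G$, and also to the matrix $B$ of class sums of $G$ divided by the square roots of the class sizes. The rows of $B$ are independent and isotropic, with sub-Gaussian norms at most a constant times $\nu$, and $|Bh|=|PGh|$. For small $\alpha$ we find, with the stated probability,
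$$\|Pg\|\le\eta\|g\|\quad\text{for all }g\text{ in the column space of }G.$$

On this event $|\langle z,g\rangle|\le2\eta\|z\|\|g\|$ for $z\in M$, and so $\|\Pi g\|\le2\eta\|g\|$. The mean of $g$ is at most $\eta\|g\|$ in absolute value. Write $y\in L$ as the sum of $z\in M$ and the centered version of such a $g$. Then
$$\|y\|^2\ge\tfrac12(\|z\|^2+\|g\|^2),\qquad\|Py-\Pi y\|\le\eta\|z\|+3\eta\|g\|\le5\eta\|y\| ,$$
which is (4). ∎

In practice the variables are not divided into relevant and irrelevant ones. Each of them is a fallible indicator of the underlying dimensions. For normal errors this comes to the same thing, and we arrive at the main result.

**Theorem 11.** *For all $p\ge1$, $\kappa\ge1$ and $\theta\in(0,1)$ there are $\alpha>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $q\le\alpha n$. Let $\Delta$ be any fixed dissimilarity matrix with off-diagonal elements in $[1/\kappa,1]$. Let $L$ be spanned by the centered columns of*
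$$Y=F+E,$$
*where $F$ is any fixed $n\times q$ matrix of rank at most $p$, and the rows of $E$ are independent $N(0,\Psi)$, with any positive semidefinite $\Psi$. Then, with probability at least $1-4\exp(-\alpha n)$, both of the following hold.*

(a) *For every $\gamma\in[0,1]$, every local minimum of $\sigma$ on $L^p\times R^n$ has loss at most $\sigma_p+\theta$.*

(b) *If $\gamma\ge1/\kappa$ and $\sigma_{p-1}-\sigma_p\ge\theta$, there is exactly one local minimum up to equivalence. The algorithm converges to a global minimizer from almost every start.*

**Proof.** The null space $\mathcal N$ of $F$ has codimension at most $p$ in $R^q$. Take a basis of a complement, and subtract from each basis vector a projection on $\mathcal N$ in the semi-inner product defined by $\Psi$. This gives a complement $\mathcal T$ with $h'\Psi k=0$ for all $h\in\mathcal N$ and $k\in\mathcal T$.

By normality the family of vectors $Yk$, with $k\in\mathcal T$, is independent of the family $Yh=Eh$, with $h\in\mathcal N$. Let $M$ be the span of the centered vectors $Yk$, so that $\dim M\le p$. The vectors $Eh$ span the column space of a matrix $G$ with at most $q$ columns and independent standard normal elements.

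Choose $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ as in Theorem 6, and so small that the term $C\varepsilon^{1/35}$ in Theorem 5 is at most $\theta$. Conditionally on $M$, Theorem 10 shows that the problem is $\varepsilon$-reducible to $M$ with the stated probability. Part (a) follows from Theorems 1 and 5, and part (b) from Theorems 1, 6 and 7. ∎

Without uniquenesses even part (a) fails, already for $p=1$ and $q=2$. Let $f$ and $g$ be independent standard normal $n$-vectors, and take $F=[f\mid0]$ and $E=[0\mid g]$. Put $\delta_{ij}=\delta((f_i-f_j)/\sqrt2)$, where $\delta(z)=1$ for $0.85\le|z|\le0.95$, and $\delta(z)=1/2$ otherwise. The ordinary stress of $af+bg$ converges almost surely, uniformly on compact sets, to a constant plus
$$2(a^2+b^2)-2\sqrt2\,\mathrm{E}\,\delta(z)|az+bw|,$$
where $z$ and $w$ are independent standard normal. Minimizing over the scale leaves a constant minus $\varphi(a)^2$, where
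$$\varphi(a)=\mathrm{E}\,\delta(z)\left|az+\sqrt{1-a^2}\,w\right|=\varphi(0)+\frac{a^2}{\sqrt{2\pi}}\,\mathrm{E}\,\delta(z)(z^2-1)+O(a^4).$$
Wherever $\delta(z)=1$ we have $\sqrt{2/\pi}<|z|<1$. The upper bound makes the coefficient of $a^2$ negative, and the lower bound gives $\varphi(1)>\varphi(0)$. The limit therefore has a strict local minimum with $a=0$ that is not global. For large $n$ ordinary scaling has a non-global local minimum near it, which displays almost nothing but the irrelevant variable $g$. By continuity this remains true with a small floor, as long as $c$ is fixed at zero.

The results have clear limits. We have treated metric scaling with unit weights only. The constants are far too large to say anything about small examples, and we give no bound on the number of iterations. We have not shown whether part (b) of Theorem 11 needs the floor. If more than $p$ variables are relevant, Theorem 4 still removes the others in a reducible problem, but it does not exclude local minima among the relevant ones.
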